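# Turnpike and Chaos in the Second Best Exploitation of a Common Resource

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficient subgame perfect equilibria of a common resource game solve a dynamic program with one incentive constraint for each player. The symmetric one can be computed with the stock as the only state variable. We ask whether the others come to resemble it. Players are identical and have utility $c^\alpha$, strategies are pure, and incompatible claims destroy the stock.

Suppose the technology is linear and values are finite. With two players, consumption shares converge for all positive Pareto weights. With sufficiently many players, and weights within a fixed ratio of each other, shares converge if $\alpha>1/2$ and fail to converge for almost all weights if $\alpha<1/2$. If $\alpha\le 1/3$ they are chaotic for almost all weights. The many player results hold at any discount factor, but the saving rate in them is small. We also show that at every discount factor some four player game with a Cobb-Douglas technology has an efficient cycle with a constant stock.

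## 1 Introduction

Many questions in the political economy of growth lead to the same kind of problem. A group owns a productive stock, and any member can appropriate what the group has saved. A plan of accumulation is credible only if each member, at each date, values its continuation at least as much as what he could take. The best credible plans are called *second best*.

Rustichini [13] solved by dynamic programming the problems in which such a constraint bears on the utility that is being maximised. No state variable has to be added. His first example is the game of joint exploitation studied in [2] and [3], and he points to the characterisation of its second best equilibria as the question of interest. His method gives the one that treats identical players identically. For the others one may follow Marcet and Marimon [9] and add a multiplier for each player to the state. But the value of defection is concave, so the constraint set is not convex, and in general the multiplier method then describes lotteries rather than paths [14].

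We ask whether these additional state variables matter in the long run. If every second best equilibrium approached either the symmetric one or a first best, the original state space would suffice for long run analysis. This is what existing theory suggests. For two parties with a common discount factor, Ray [12] and Thomas and Worrall [16] prove convergence in deterministic repeated relationships. Kocherlakota [8] and Foss *et alii* [6] prove convergence in distribution for risk sharing.

We study identical players with utility $c^\alpha$, in the version of the game where incompatible claims destroy the stock. With a linear technology and finite values, every first best has constant consumption shares. For the second best we prove the following.

1. With two players the shares converge, for all parameters and all positive Pareto weights. The limit is the symmetric solution or a first best (theorem 3.1).
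2. With three players this is false for some parameters (theorem 4.1).
3. Fix the discount factor, the technology and a bound on the ratios of the weights, and let the group be large. If $\alpha>1/2$ the shares converge to the symmetric solution. If $\alpha<1/2$ they fail to converge for almost all weights. If $\alpha\le1/3$ they are chaotic: the weights whose paths stay close to any given sequence for $n$ periods form a set of measure exponentially small in $n$ (theorem 4.1).

The closest earlier result is due to Opp and Zhu [11]. They show that optimal contracts oscillate when the agent is less patient than the principal, and our model shares their overshooting mechanism. Here all players are equally patient. The growth of the multipliers makes the group behave as a patient principal towards each member, an effect known from Sleet and Yeltekin [15].

Chaotic optimal paths are known since Boldrin and Montrucchio [4], who construct the technology to fit a given map. In our game the functional forms are standard, and the incentive constraints alone produce the chaos. As is usual for chaos in concave programs [10], effective discounting is heavy in theorem 4.1. Proposition 2.6 shows that cycles do not need this.

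### 1.1 Why shares may fail to settle

An informal calculation explains the threshold $\alpha=1/2$. A player who consumes $c$ while the group saves $k$ can gain $(c+k)^\alpha-c^\alpha$ by taking the savings. The poorer he is today, the more he must be promised for tomorrow. When $k$ is small his constraint is approximately

$$\beta c_{t+1}^\alpha\ \ge\ \alpha k_t\,c_t^{\alpha-1}.$$

Among constrained players, differences in log consumption are therefore multiplied by $-(1-\alpha)/\alpha$ in each period. Among unconstrained players they are preserved. The unconstrained lose ground to the others until they become constrained in turn. If $\alpha<1/2$, differences are thus repeatedly stretched and folded.

## 2 The joint exploitation problem

There are $N\ge2$ players and an initial stock $y_0>0$. At date $t$ each player $i$ makes a claim $c_{i,t}\ge0$. If the claims sum to at most $y_t$, they are consumed, the remainder $k_t$ is saved, and

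$$y_{t+1}=f(k_t)\equiv Ak_t^\gamma .$$

Otherwise the stock is destroyed, and nobody consumes then or later. Claims are observed and strategies are pure. The payoff of player $i$ from date $t$ is

$$w_{i,t}\equiv\sum_{u\ge t}\beta^{u-t}c_{i,u}^\alpha .$$

The following assumption holds throughout.

**Assumption 2.1** (A.1) *$0<\alpha<1$, $0<\beta<1$, $A>0$ and $0<\gamma\le1$. If $\gamma=1$, then $R\equiv\beta A^\alpha<1$.*

A *path* is a sequence $(c_t,k_t)$ with $\sum_ic_{i,t}+k_t=y_t$ at all dates. Its *shares* are $(c_t/y_t,\,k_t/y_t)$. We write

$$a\equiv\frac{1-\alpha}{\alpha},\qquad \phi(c,k)\equiv(c+k)^\alpha-c^\alpha .$$

For $k>0$ the function $\phi$ is strictly decreasing and convex in $c$.

When $\gamma=1$, let $s\equiv R^{1/(1-\alpha)}$. Hölder's inequality gives, on every path,

$$\sum_t\beta^t\Big(\sum_ic_{i,t}\Big)^\alpha\le y_0^\alpha(1-s)^{\alpha-1}.\tag{2.1}$$

The first best paths are then those with saving rate $s$ and constant shares.

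### 2.1 Existence and basic properties of a solution

The first lemma is the usual optimal punishment argument [1].

**Lemma 2.2** *A path is the outcome of a subgame perfect equilibrium if and only if, for all $i$ and $t$,*

$$w_{i,t}\ge(c_{i,t}+k_t)^\alpha,\quad\text{that is,}\quad \beta w_{i,t+1}\ge\phi(c_{i,t},k_t).\tag{2.2}$$

*No efficient equilibrium destroys a positive stock.*

**Proof.** Player $i$ can claim $c_{i,t}+k_t$, so (2.2) is necessary. The profile in which everybody always claims more than the stock is subgame perfect and pays zero. If it follows every deviation, a deviator obtains at most $(c_{i,t}+k_t)^\alpha$, so (2.2) is sufficient. Finally, if an equilibrium destroys the stock, dividing the stock equally at that date raises all payoffs and preserves the earlier constraints. ∎

**Definition 2.3** *The second best with weights $\lambda\ge0$, $\lambda\ne0$, is the path that maximises $\lambda\cdot w_0$ subject to (2.2).*

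The constraints are not convex in $(c,k)$. They become convex if both consumption and capital are measured in utility. For consumption this device is familiar from [7].

**Lemma 2.4** *The second best exists, is unique, and depends continuously on $\lambda$ in the product topology. Every efficient equilibrium path is the second best for some $\lambda$.*

**Proof.** Relax the problem by allowing waste, so that $\sum_ic_{i,t}+k_t\le y_t$. Put $v_{i,t}=c_{i,t}^\alpha$ and $\kappa_t=k_t^\alpha$. With $\|\cdot\|$ the $\ell^{1/\alpha}$ norm, the constraints become

$$\|(v_0,\kappa_0)\|\le y_0^\alpha,\qquad\|(v_{t+1},\kappa_{t+1})\|\le A^\alpha\kappa_t^\gamma,\qquad\|(v_{i,t},\kappa_t)\|\le\sum_{u\ge t}\beta^{u-t}v_{i,u}.$$

They define a convex compact set, which contains the paths of immediate consumption. Payoffs are linear on this set, and continuous by (A.1). So a maximiser exists.

Since $\phi$ is nonincreasing in $c$, waste can be given to any player without violating (2.2). A maximiser therefore has no waste. If two maximisers first differed at date $t$, their midpoint would have waste at $t$, because the norm is strictly convex. This proves uniqueness, and continuity follows from the maximum theorem.

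An efficient equilibrium payoff is undominated in the convex set of relaxed payoffs. The separation theorem gives the last claim. ∎

With equal weights the second best treats all players equally, by uniqueness. We call it the *symmetric solution*. It solves a problem with one utility and one constraint, of the type treated in [13]. When $\gamma=1$, homogeneity implies that its shares are constant.

The same convexity makes the first order conditions sufficient. The numbers $M_{i,t}$ below are the cumulative multipliers of [9].

**Lemma 2.5** *Consider a strictly positive path that satisfies (2.2). Suppose there are numbers $q_t>0$, $g_{i,t}\ge0$ and $M_{i,t}$, with $M_{-1}=\lambda$, such that $g_{i,t}=0$ whenever the constraint of $i$ at $t$ is slack, and*

$$M_{i,t}=q_t(1+g_{i,t})\,c_{i,t}^{1-\alpha},\tag{2.3}$$

$$M_{i,t}-M_{i,t-1}=q_t\,g_{i,t}\,(c_{i,t}+k_t)^{1-\alpha},\tag{2.4}$$

$$\beta f'(k_t)\,q_{t+1}=q_t\Big(1+\sum_ig_{i,t}\Big).\tag{2.5}$$

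*Suppose also that $\beta^t(M_{t-1}\cdot\hat w_t+q_ty_t)\to0$ for the payoffs $\hat w$ of every equilibrium path. Then the given path is the second best with weights $\lambda$.*

**Proof.** Let $\Delta$ denote the change from the given path to another equilibrium path. We omit the index $t$ and mark date $t+1$ with a prime. Hölder's inequality and the concavity of $\kappa\mapsto\kappa^\gamma$ give

$$(c_i+k)^{1-\alpha}\Delta\big((c_i+k)^\alpha\big)\ge c_i^{1-\alpha}\Delta(c_i^\alpha)+k^{1-\alpha}\Delta(k^\alpha),$$

$$y^{1-\alpha}\Delta(y^\alpha)\ge\sum_ic_i^{1-\alpha}\Delta(c_i^\alpha)+k^{1-\alpha}\Delta(k^\alpha),$$

$$f'(k)\,k^{1-\alpha}\Delta(k^\alpha)\ge (y')^{1-\alpha}\Delta\big((y')^{\alpha}\big).$$

If $g_i>0$ then $\Delta w_i\ge\Delta((c_i+k)^\alpha)$. Hence (2.3), (2.4) and the first inequality imply

$$M_{t-1}\cdot\Delta w\le q\sum_ic_i^{1-\alpha}\Delta(c_i^\alpha)-q\Big(\sum_ig_i\Big)k^{1-\alpha}\Delta(k^\alpha)+\beta M_t\cdot\Delta w'.$$

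Put $S_t=M_{t-1}\cdot\Delta w_t-q_ty_t^{1-\alpha}\Delta(y_t^\alpha)$. The other two inequalities and (2.5) now give $S_t\le\beta S_{t+1}$. Therefore

$$\lambda\cdot\Delta w_0=S_0\le\beta^t(M_{t-1}\cdot\hat w_t+q_ty_t)\to0.\qquad∎$$

#### 2.1.1 Discussion of the assumptions

Isoelastic utility with a linear technology is a standard specification for this game [3], [17]. Our conflict rule differs from the one in [3], where a scramble divides the stock equally and nothing is lost. The results are proved only for the rule stated above.

### 2.2 A cycle at every discount factor

A first application of lemma 2.5 shows that patient players may take turns forever.

**Proposition 2.6** *For every $\beta\in(0,1)$ and every even $N\ge4$ there are $\alpha,\gamma\in(0,1)$, $A$, $y_0$ and positive weights for which the second best has a constant stock, and each player's consumption alternates between two different levels.*

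**Proof.** Choose $m_0$ with $1+\beta<m_0<\min\{2,1+3\beta\}$, and choose $\alpha$ so that $(1-\beta)^{-a}=m_0$. Let the two halves of the group alternate, in opposite phases, between consumption $1$ and consumption $\zeta$, where $\zeta$ is slightly larger than $1$.

Define $k$ by

$$1+\beta\zeta^\alpha=(1-\beta^2)(1+k)^\alpha,$$

so that the constraint binds at the low level. Put $m=(1+k)^{1-\alpha}$, which equals $m_0$ at $\zeta=1$. The constraint at the high level is

$$\zeta^\alpha+\beta-(1-\beta^2)(\zeta+k)^\alpha\ge0.$$

At $\zeta=1$ the left side is zero and has derivative $\alpha(1-\beta)\big(1-(1+\beta)/m_0\big)>0$. So this constraint is slack.

Since $m_0<2$, the equation

$$\rho(m-1)+1/\rho=m\,\zeta^{\alpha-1}$$

has a root $\rho>1$ that tends to $1$ with $\zeta$. Set $q_t=\rho^t$. Give the multiplier $g=\rho\zeta^{1-\alpha}-1>0$ to players at the low level, and zero to the others. A player who is at the high level at date $t$ then has

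$$M_{i,t-1}=M_{i,t}=\rho^t\zeta^{1-\alpha},$$

and (2.3) and (2.4) hold. The weights $M_{-1}$ are positive.

It remains to choose $A$ and $\gamma$ so that

$$f(k)=k+N(1+\zeta)/2,\qquad\beta\rho f'(k)=1+Ng/2.$$

As $\zeta\to1$, the required elasticity $\gamma=kf'(k)/f(k)$ tends to $k/(\beta(k+N))$. This is less than one, because at $\zeta=1$ we have $k(1-\beta)=m_0-1+\beta<N\beta$. Take $y_0=f(k)$. Payoffs are bounded and $\beta\rho<1$, so lemma 2.5 applies. ∎

## 3 Two players

From now on $\gamma=1$.

**Theorem 3.1** *Assume (A.1), $\gamma=1$ and $N=2$, and let both weights be positive. Along the second best:*

1. *$|\log(w_{1,t}/w_{2,t})|$ is nonincreasing in $t$;*
2. *the shares converge, either to those of the symmetric solution or to those of a first best that satisfies (2.2);*
3. *if $(1-s)^{\alpha-1}<(1+s)^\alpha$, the limit is the symmetric solution.*

The proof uses the next two lemmata. Normalise the current stock to $1$. Let $w(\lambda)$ be the second best payoff and $V(\lambda)=\lambda\cdot w(\lambda)$. Let $(c,k)$ be the first period choice, and $W_i=w_i(\lambda)-c_i^\alpha$ the discounted continuation payoff.

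**Lemma 3.2** *For positive weights, $c_1$, $c_2$ and $k$ are positive. There are $g_i\ge0$, equal to zero for slack constraints, and weights $M$ for which the continuation is second best, such that with $q=V(\lambda)$*

$$M_i-\lambda_i=qg_i(c_i+k)^{1-\alpha},\qquad M_i=q(1+g_i)c_i^{1-\alpha},\qquad M\cdot W=q(1+g_1+g_2)k.\tag{3.1}$$

**Proof.** Let $E$ be the convex set of relaxed payoffs from stock $1$. In the variables of lemma 2.4 we maximise $\lambda\cdot(v+W)$ on the convex set where $(v,\kappa)\ge0$, $\|(v,\kappa)\|\le1$ and $W\in R\kappa E$, subject to

$$v_i+W_i\ge\|(v_i,\kappa)\|,\qquad i=1,2.$$

Both constraints are slack if $v$ is positive, $\kappa$ is small and positive, and the next stock is divided equally. So there are Kuhn-Tucker multipliers $\mu_i\ge0$.

Put $M=\lambda+\mu$. Then $W=R\kappa\,w(M)$, and $(v,\kappa)$ maximises

$$M\cdot v+RV(M)\kappa-\sum_i\mu_i\|(v_i,\kappa)\|$$

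on the nonnegative part of the unit ball. This function is homogeneous of degree one, and its maximum is $V(\lambda)$.

Raising a zero coordinate $v_i$ brings a gain at rate at least $\lambda_i$ and has no first order effect on $\|(v,\kappa)\|$. So $v_i>0$. The same argument then gives $\kappa>0$. By homogeneity the multiplier of the ball is $q=V(\lambda)$. With $g_i=\mu_i/\big(q(c_i+k)^{1-\alpha}\big)$, the first order conditions are (3.1). ∎

**Lemma 3.3** *Suppose that $k>0$, $c_1>c_2$, $W_1\ge\phi(c_1,k)$, $W_2=\phi(c_2,k)$ and $c_2^{1-\alpha}W_2\ge k/2$. Then $w_1W_1>w_2W_2$, where $w_i=c_i^\alpha+W_i$.*

**Proof.** Let $F(c)=(c+k)^\alpha\phi(c,k)$. Its derivative has the sign of

$$2(1+\tau)^\alpha-2-\tau,\qquad\tau=k/c.$$

This expression is strictly concave in $\tau$ and vanishes at $0$. The last hypothesis says that $c_2>0$ and that the expression is nonnegative at $k/c_2$. So $F$ is strictly increasing for $c\ge c_2$, and

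$$w_1W_1\ge F(c_1)>F(c_2)=w_2W_2.\qquad∎$$

**Proof of theorem 3.1.** By lemma 3.2, the continuation from date $t$ is the second best for positive weights $M_{t-1}$ that are nondecreasing in $t$.

We use three elementary facts, which follow from optimality, symmetry and uniqueness. If $w_1(\lambda)=w_2(\lambda)$, the path is the symmetric solution. A player with a strictly larger payoff has a strictly larger weight. The ratio $w_1(\lambda)/w_2(\lambda)$ is nondecreasing in $\lambda_1/\lambda_2$.

Consider a date with current weights $\lambda$ and $w_1>w_2$. There are two cases.

*Reversal: $W_2>W_1$.* Then $c_1>c_2$ and $M_2>M_1$. Since $\lambda_1>\lambda_2$, the constraint of player 2 binds. Moreover $M_2W_2>\frac12M\cdot W$, so (3.1) gives $c_2^{1-\alpha}W_2>k/2$. By lemma 3.3, $W_2/W_1<w_1/w_2$.

*No reversal: $W_1\ge W_2$.* If the constraint of player 1 were binding, we would have $(c_1+k)^\alpha=w_1>w_2\ge(c_2+k)^\alpha$. It would follow that $W_1=\phi(c_1,k)<\phi(c_2,k)\le W_2$, a contradiction. So $M_1=\lambda_1$, which gives $M_1/M_2\le\lambda_1/\lambda_2$ and $W_1/W_2\le w_1/w_2$.

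This proves claim 1. Let $d$ be the limit of $|\log(w_{1,t}/w_{2,t})|$. If $d=0$, every limit point of the normalised weights has the symmetric solution as its second best. The shares then converge to those of that solution, by lemma 2.4.

Let $d>0$, and suppose that reversals occur infinitely often, say with player 1 initially richer. Along a subsequence of these dates the normalised weights converge, and so do the second best paths. The limit path has positive payoffs. It has $k>0$, since otherwise saving a little and dividing the proceeds equally would satisfy (2.2) and benefit both players. It satisfies the hypotheses of lemma 3.3, but also $w_1/w_2=W_2/W_1=e^d$. This is a contradiction.

So eventually the same player is always richer. His weight is then constant, and the other weight increases to a limit below or equal to it. The shares converge by lemma 2.4, and $g_i\to0$ by (3.1). In the limit the last equation of (3.1) reads $Rk^\alpha V=Vk$, so $k=s$. The limit is thus a first best that satisfies (2.2). This proves claim 2.

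In such a first best the poorer player has a share $c\le(1-s)/2$, and $c^\alpha/(1-s)\ge(c+s)^\alpha$. Hence $(1-s)^{\alpha-1}\ge(1+s)^\alpha$, which proves claim 3. ∎

The essential use of $N=2$ is the inequality $M_2W_2>\frac12M\cdot W$. It limits how far the poorer player can overtake the richer one.

## 4 Many players

For $K>1$, let $\Lambda_K$ be the set of weights in the unit simplex with $\lambda_i\le K\lambda_j$ for all $i,j$. It carries Lebesgue measure. For $x\in\mathbf R^N$ put

$$|x|\equiv\max_ix_i-\min_ix_i.$$

This is a norm on vectors modulo constants. We measure the distance between two distributions of consumption by $D(c,b)\equiv|\log c-\log b|$. Finally let

$$\varepsilon\equiv\frac{s}{1-s}\,N^{-1/a}.$$

**Theorem 4.1** *Assume (A.1) and $\gamma=1$, and fix $\alpha\ne1/2$ and $K>1$. There are positive numbers $\varepsilon_1$, $N_0$, $\delta$ and $h$, depending only on $\alpha$ and $K$, for which the following hold whenever $N>1/\alpha$ and $\varepsilon\le\varepsilon_1$.*

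1. *If $\alpha>1/2$, then for every $\lambda\in\Lambda_K$ the shares converge geometrically to those of the symmetric solution.*
2. *If $\alpha<1/2$, then for some positive weights the shares have least period two. If also $N\ge N_0$, then for almost every $\lambda\in\Lambda_K$ the shares neither converge nor become periodic.*
3. *If $\alpha\le1/3$ and $N\ge N_0$, then for every sequence $(b_t)$ of positive vectors and every $n$,*

$$\operatorname{Leb}\{\lambda\in\Lambda_K:\ D(c_t(\lambda),b_t)\le\delta\text{ for }0\le t<n\}\le C_N\,e^{-hNn},\tag{4.1}$$

*where $C_N$ does not depend on $n$ or on $(b_t)$. For almost every $\lambda\in\Lambda_K$ the distribution of consumption approaches no periodic sequence. For every $\lambda\in\Lambda_K$ and almost every $\lambda'\in\Lambda_K$,*

$$\limsup_t D\big(c_t(\lambda),c_t(\lambda')\big)\ge\delta.$$

For given $\beta$ and $A$, the hypotheses on $N$ and $\varepsilon$ hold for all large $N$. For given $N>1/\alpha$, the condition $\varepsilon\le\varepsilon_1$ holds for small $R$. Taking $N=3$ and $1/3<\alpha<1/2$ shows that theorem 3.1 does not extend to three players.

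We first construct the law of motion of the multipliers, and then show that it expands volume. Below, $C$ and $c_*$ denote large and small positive constants that may change from line to line. These constants, and those implicit in $O(\cdot)$, **depend only on $\alpha$ and $K$**. We take $\varepsilon_1$ small enough for each step.

### 4.1 The operator $T$

**Lemma 4.2** *On every equilibrium path, $k_t\le C\varepsilon\,y_t/N$ and $\beta y_{t+1}^\alpha\le C\varepsilon\,y_t^\alpha$.*

**Proof.** We may assume $k_t>0$. Average (2.2) over the players. Bound the continuation payoffs by (2.1) and Jensen's inequality, and use the convexity and monotonicity of $\phi$. Since $\varepsilon^{1-\alpha}=RN^{-\alpha}(1-s)^{\alpha-1}$, this gives

$$\varepsilon^{1-\alpha}\tau^\alpha\ge(1+\tau)^\alpha-1,\qquad\tau=Nk_t/y_t.$$

The right side is at least $(2^\alpha-1)\min\{\tau,\tau^\alpha\}$. For small $\varepsilon$ it follows that $\tau\le C\varepsilon$. Then $\beta(y_{t+1}/y_t)^\alpha=R(\tau/N)^\alpha\le\varepsilon^{1-\alpha}\tau^\alpha\le C\varepsilon$. ∎

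Our state variable will be $x=(1-\alpha)^{-1}\log M_{t-1}$, modulo constants. Write

$$\ell^-\equiv\max\{-\ell,0\},\qquad\psi(\ell)\equiv\max\{\ell,-a\ell\}.$$

Given $x$ and two vectors $p,r$ of small corrections, define

$$\ell_i=x_i+p_i+r_i-\theta,\qquad g_i=e^{a\ell_i^-}-1,\qquad x_i'=\psi(\ell_i)-r_i,\tag{4.2}$$

where the number $\theta$ is determined by

$$\Gamma\equiv1+\sum_ig_i=\alpha\sum_ie^{x_i'}.\tag{4.3}$$

Equation (4.3) can be written $\sum_iH(\ell_i,r_i)=1$, with

$$H(\ell,r)=\begin{cases}\alpha e^{\ell-r}&\text{if }\ell\ge0,\\ 1-(1-\alpha e^{-r})e^{-a\ell}&\text{if }\ell\le0.\end{cases}$$

For small $r$ this function increases in $\ell$ from $-\infty$ to $+\infty$. So $\theta$ exists and is unique.

**Lemma 4.3** *There are positive $\varepsilon_0$, $c_0<1$ and $L$, depending only on $\alpha$ and $K$, and a set $X\subset\{|x|\le L\}$ with the following properties. The set $X$ is compact, convex and invariant under permutations, and it contains $(1-\alpha)^{-1}\log\lambda$ for every $\lambda\in\Lambda_K$. If $x\in X$ and all $|p_i|,|r_i|\le\varepsilon_0$, then:*

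*(i) $\min_i\ell_i\le-c_0$, and all $|\ell_i|\le C$;*

*(ii) $x'\in X$;*

*(iii) each $\ell_i$ is $C$-Lipschitz in $(x,p,r)$, with the norm $|\cdot|$ on $x$ and the sup norm on $p$ and $r$.*

**Proof.** Let $N_1$ be the least integer larger than $1/\alpha$. Some player has

$$H(\ell_i,r_i)\le1/N_1<\alpha=H(0,0).$$

By continuity his $\ell_i$ is at most $-c_0$, if $c_0$ and $\varepsilon_0$ are small. We take $6\varepsilon_0\le c_0$ and $\alpha e^{\varepsilon_0}\le(1+\alpha)/2$.

Normalise $\min_ix_i=0$, and put

$$Z(x)=\frac1N\sum_ie^{x_i},\qquad m=\frac1N\sum_{\ell_i>0}e^{\ell_i},\qquad b=\frac1N\sum_{\ell_i\le0}e^{-a\ell_i}.$$

In this paragraph $C$ depends only on $\alpha$. The equation $\sum_iH=1$ gives $b\le C(1+m)$ and $m\le Cb$. The definitions give $b\le Ce^{a\theta}$ and $m\le CZ(x)e^{-\theta}$. Since $a\alpha=1-\alpha$,

$$m\le C\,(e^{a\theta})^\alpha\big(Z(x)e^{-\theta}\big)^{1-\alpha}=CZ(x)^{1-\alpha}.$$

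As $\psi\ge0$, we obtain $Z(x')\le C(m+b)\le CZ(x)^{1-\alpha}$. We can therefore fix $\bar Z\ge K^{1/(1-\alpha)}$ so that $Z(x)\le\bar Z$ implies $Z(x')\le\bar Z$.

For such $x$, Jensen's inequality gives

$$\big(\bar Ze^{2\varepsilon_0-\theta}\big)^{-a}\le\frac1N\sum_ie^{-a\ell_i}\le1+b\le C\bar Z.$$

Thus $\theta$ is at most a constant $\bar\theta$. Also $\theta\ge c_0-2\varepsilon_0$, because $\min_i\ell_i\le-c_0$. Hence

$$|x'|\le\max\big\{|x|+4\varepsilon_0-c_0,\ a(\bar\theta+2\varepsilon_0)\big\}+2\varepsilon_0.$$

For $L$ large, the set $X=\{x:|x|\le L,\ Z(x)\le\bar Z\}$ satisfies (i) and (ii). It is convex because $|\cdot|$ and $\log Z$ are convex.

On the bounded range in (i), the slope of $H$ in $\ell$ lies between $c_*$ and $C$, and its slope in $r$ is bounded. Consider two sets of data at distance $\xi$. If their values of $\theta$ differed by more than $C\xi$, all the terms $H(\ell_i,r_i)$ would differ in the same direction. This is impossible, since both sums equal $1$, and (iii) follows. ∎

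The next lemma chooses the corrections so that (4.2) is the exact law of motion of the second best. The method is the graph transform of invariant manifold theory.

**Lemma 4.4** *There are functions $p_i,r_i$ on $X$, equivariant under permutations of the players, with sup norm and Lipschitz constant at most $C\varepsilon$, that have the following property. Let $T:X\to X$ be the map $x\mapsto x'$ defined by (4.2) with corrections $p(x),r(x)$. If $x_0=(1-\alpha)^{-1}\log\lambda\in X$ and $x_t=T^tx_0$, then along the second best with weights $\lambda$:*

*(i) $\log c_t=x_t+p(x_t)$ modulo constants, and the shares are a Lipschitz function of $x_t$;*

*(ii) the constraint of player $i$ binds at $t$ if and only if $\ell_i(x_t)\le0$.*

**Proof.** *Step 1: a fixed point.* Let $\mathcal U$ be the set of families $(p_i,r_i,\nu_i,\eta)$, $i=1,\dots,N$, of real functions on $X$ with sup norm and Lipschitz constant at most $\varepsilon_0$. We require $p,r,\nu$ to be equivariant and $\eta$ to be symmetric. The set $\mathcal U$ is convex, and compact in the sup norm.

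Given an element of $\mathcal U$, compute $\ell,g,\Gamma,x'$ from (4.2) and (4.3), and set

$$G=s\,\Gamma^{-1/a},\qquad\tau_i=\frac G\alpha\,e^{\eta(x')+r_i-\ell_i},\qquad\sigma_i=G\,e^{\ell_i^-+\nu_i(x')}.$$

Define new functions, in this order:

$$\tilde p_i=-\frac1{1-\alpha}\log\Big(1-g_i\big((1+\tau_i)^{1-\alpha}-1\big)\Big),\tag{4.4}$$

$$\tilde\nu_i=\alpha\tilde p_i+\log(1+\sigma_i),\tag{4.5}$$

$$\tilde\eta=\log\frac{\sum_ie^{x_i+\tilde p_i}(1+\tau_i/N)}{\sum_ie^{x_i}},\tag{4.6}$$

$$\tilde r_i=\tilde\nu_i(x')-\tilde\eta(x')-\log\frac{(1+\tau_i)^\alpha-1}{\alpha\tau_i}.\tag{4.7}$$

By (4.3), $\Gamma\ge\alpha e^{-\varepsilon_0}N$, so $G\le C\varepsilon$. By lemma 4.3, the functions $\ell_i$, $g_i$, $x'$ and $\log\Gamma$ are $C$-Lipschitz. So $\tau_i$ and $\sigma_i$ have sup norm and Lipschitz constant at most $C\varepsilon$. The same then holds, successively, for (4.4) to (4.7).

For small $\varepsilon$ we have defined a continuous map of $\mathcal U$ into itself. By Schauder's theorem it has a fixed point, which we now use.

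*Step 2: the path.* We define positive vectors $z_t$ with $\log z_t=x_t$ modulo constants. At each date put

$$c_i=z_ie^{p_i},\qquad w_i=z_i^\alpha e^{\nu_i},\qquad y=e^\eta\sum_iz_i,\qquad z_i'=\Big(\frac{\beta A(1+g_i)}{\Gamma}\Big)^{1/(1-\alpha)}c_i,$$

and $k=y'/A$. The scale of $z_0$ is chosen to match $y_0$.

There is a number $\chi$, common to all players, with $c_i=\chi e^{\ell_i-r_i}$. Since $1/\alpha=1+a$,

$$(1+g_i)^{1/(1-\alpha)}c_i=\chi e^{x_i'}.$$

So $\log z'=x'$ modulo constants, as required. From (4.3) and the definition of $s$ we also get

$$k/c_i=\tau_i,\qquad\beta w_i'/c_i^\alpha=\sigma_i.$$

Equation (4.6) now says that $y=\sum_ic_i+k$. Equation (4.5) says that $w_i=c_i^\alpha+\beta w_i'$. Since $\beta w_i'\le C\varepsilon w_i$, the numbers $w_i$ are the true payoffs of the path. Equation (4.7) gives

$$\frac{\beta w_i'}{\phi(c_i,k)}=\frac{\sigma_i}{(1+\tau_i)^\alpha-1}=e^{\max\{\ell_i,0\}}.$$

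So (2.2) holds, with equality exactly when $\ell_i\le0$, and $g_i=0$ when it is slack.

*Step 3: optimality.* Put $M_{i,t-1}=q_tz_{i,t}^{1-\alpha}$ and $q_{t+1}=q_t\Gamma_t/(\beta A)$, with $q_0$ chosen so that $M_{-1}=\lambda$. Then (2.3) and (2.5) hold by construction, and (2.4) is (4.4).

We have $M_{i,t}\le CM_{i,t-1}$ and $q_ty_t\le C\,M_{t-1}\cdot w_t$. By lemma 4.2 and (2.1), on every equilibrium path $\beta^t\hat w_{i,t}$ is at most a fixed multiple of $(C\varepsilon)^t$. For small $\varepsilon$ the limit condition of lemma 2.5 follows, and the path is the second best. ∎

Exchanging players $i$ and $j$ moves $x$ by $2|x_i-x_j|$. Equivariance and the Lipschitz bound therefore give

$$|p_i-p_j|+|r_i-r_j|\le C\varepsilon\,|x_i-x_j|.\tag{4.8}$$

Also, by (i), the distance $D$ between two consumption vectors is within a factor $2$ of the distance between the corresponding states.

### 4.2 Expansion of volume

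Let $\alpha<1/2$, so that $a>1$. For a set $B$ of players, let $X_B$ be the set of states at which exactly the constraints of $B$ bind. We write vol for Lebesgue measure on vectors modulo constants.

For $N\ge N_0$, equation (4.3) gives

$$\sum_ig_i\ge\alpha N/4.\tag{4.9}$$

Since $g_i\le C$, it follows that $\#B-1\ge c_*N$ whenever $X_B$ is not empty.

**Lemma 4.5** *Let $\alpha<1/2$ and $N\ge N_0$. For all sets $B$ and all measurable $S\subset X$,*

$$\operatorname{vol}(X_B\cap T^{-1}S)\le\Theta\,a^{-\#B}\operatorname{vol}(S),\qquad\Theta\equiv Ce^{C\varepsilon N}.$$

**Proof.** A Lipschitz map is differentiable almost everywhere. On a set where it is injective, the volume of the image is the integral of the absolute value of its Jacobian determinant ([5], chapter 3). So it suffices to prove injectivity on $X_B$ and to bound the determinant from below.

*Injectivity.* On $X_B$, equation (4.3) reads

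$$\sum_{i\in B}e^{x_i'+r_i}-\alpha\sum_ie^{x_i'}=\#B-1.$$

Suppose that $x,\hat x\in X_B$ and $\hat x'=x'+u\mathbf 1$ for a number $u$. Replacing $r(x)$ by $r(\hat x)$ changes the left side by at most $CN\varepsilon|x-\hat x|$. The shift by $u$ multiplies it by $e^u$. The right side is the same at both points and is at least $c_*N$, so $|u|\le C\varepsilon|x-\hat x|$.

Each $\ell_i$ lies on the same branch of $\psi$ at both points. Hence (4.2) gives $|x-\hat x|\le C\varepsilon|x-\hat x|$, and $x=\hat x$.

*The determinant.* Let $Q$ be the diagonal matrix with entries $-a$ on $B$ and $1$ elsewhere. Let $\omega_i$ be the slope of $H(\cdot,r_i)$ at $\ell_i$ on the relevant branch. It equals $a(1-H)$ for $i\in B$ and $H$ otherwise. Thus $c_*\le\omega_i\le C$, and

$$\omega\cdot Q^{-1}\mathbf 1=\sum_iH(\ell_i,r_i)-\#B=1-\#B.\tag{4.10}$$

Let $P$ be the projection along $\mathbf 1$ onto $\omega^\perp$. Differentiate (4.2) and (4.3) at a density point of $X_B$ where $p$, $r$ and $\ell$ are differentiable. We obtain $DT=QP+O(\varepsilon)$, in the operator norm of $|\cdot|$.

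The inverse of $QP$ modulo constants sends $\xi$ to $Q^{-1}(\xi+u\mathbf 1)$, where $u=\omega\cdot Q^{-1}\xi/(\#B-1)$ by (4.10). Its norm is at most $C$.

If the columns of $U$ are a basis of $\omega^\perp$, then

$$\det[QU,\mathbf 1]=\det Q\,\det[U,Q^{-1}\mathbf 1]=\det Q\,\frac{\omega\cdot Q^{-1}\mathbf 1}{\omega\cdot\mathbf 1}\,\det[U,\mathbf 1].$$

So the determinant of $QP$ modulo constants has absolute value at least $c_*a^{\#B}$. Every eigenvalue of $(QP)^{-1}DT$ is within $C\varepsilon$ of $1$. Therefore

$$|\det DT|\ge c_*\,a^{\#B}(1-C\varepsilon)^N$$

almost everywhere on $X_B$. ∎

By induction, for any sets $B_0,\dots,B_{n-1}$,

$$\operatorname{vol}\{x\in X:T^tx\in X_{B_t}\text{ for }t<n\}\le\operatorname{vol}(X)\,\Theta^n\prod_{t<n}a^{-\#B_t}.\tag{4.11}$$

The lemma also shows that the preimage under $T$ of a null set is null.

### 4.3 Proof of theorem 4.1

Put $\varrho=1-c_0/(L+1)<1$, and recall that $|\ell|\le L+1$ and $\min_i\ell_i\le-c_0$.

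**Claim 1.** Here $a<1$. If all $\ell_i\le0$, then $|\psi(\ell)|=a|\ell|$. Otherwise

$$|\psi(\ell)|\le\max\{\max_i\ell_i,\ -a\min_i\ell_i\}\le\max\{\varrho,a\}\,|\ell|.$$

By (4.8),

$$|Tx|\le(\max\{\varrho,a\}+C\varepsilon)\,|x|.$$

So $x_t$ converges geometrically to $0$, the state of the symmetric solution.

**Claim 2.** We first show that $0$ is the only fixed point of $T$. Let player $i$ have the smallest $x_i$. By (4.8) he also has the smallest $\ell_i$. For every $j$,

$$\psi(\ell_j)-\psi(\ell_i)\le\varrho\,(\ell_j-\ell_i).$$

Indeed the left side is nonpositive if $\ell_j\le0$, and is at most $\ell_j-\ell_i-c_0$ otherwise. Hence $x_j'-x_i'\le(\varrho+C\varepsilon)(x_j-x_i)$, and a fixed point has equal coordinates.

Near $0$ all constraints bind, so there

$$x_j'-x_i'=-(a+O(\varepsilon))(x_j-x_i).$$

The states $(\zeta,0,\dots,0)$ in $X$ form a compact interval with $0$ in its interior. By equivariance, $T$ induces a continuous map $F$ of this interval into itself. Since $a>1$, we have $F^2(\zeta)>\zeta$ for small $\zeta>0$. At the right endpoint $F^2(\zeta)\le\zeta$. So $F^2$ has a positive fixed point, which is a point of least period two.

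Now let $N\ge N_0$. Since $\#B\ge c_*N$ for every nonempty $X_B$, we have $\Theta a^{-\#B}\le1/2$ once $\varepsilon_1$ is small and $N_0$ is large. By (4.11), each infinite sequence of binding sets is generated by a null set of states. There are only countably many eventually periodic sequences. So for almost every $\lambda$ the binding sets are not eventually periodic.

If the shares become periodic, so do the states and the binding sets. If the shares converge, the states converge to the fixed point $0$, and eventually all constraints bind. Both events are therefore null.

**Claim 3.** Here $a\ge2$. A small ball may meet many of the sets $X_B$, so we must count the sequences of binding sets that can occur near a given orbit.

We may assume that the set in (4.1) is not empty. Let $\bar x_t$ be the orbit of one of its points, and $\bar\ell_t=\ell(\bar x_t)$. Every other orbit from the set satisfies $|\ell_{i,t}-\bar\ell_{i,t}|\le\delta'$ for all $i$ and $t<n$, where $\delta'=C\delta$. Put

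$$I_t=\{i:\bar\ell_{i,t}<-\delta'\},\qquad J_t=\{i:|\bar\ell_{i,t}|\le\delta'\}.$$

The binding set of such an orbit at date $t$ is the union of $I_t$ and a subset of $J_t$.

For small $\delta$ and $\varepsilon_1$ these sets have two properties.

- *$\#I_t\ge c_*N$.* On the reference orbit, players outside $I_t$ have $g_i\le\alpha/8$. The bound follows from (4.9) and $g_i\le C$.
- *$J_t\subset I_{t+1}$.* A player in $J_t$ is close to the minimum point of $\psi$. So $\bar\ell_{i,t+1}$ is within $a\delta'+C\varepsilon$ of the smallest coordinate of $\bar\ell_{t+1}$, and that coordinate is at most $-c_0$.

Sum (4.11) over all possible binding sets. By the second property, the volume of the initial states in question is at most

$$\operatorname{vol}(X)\,\Theta^n\prod_{t<n}a^{-\#I_t}\Big(1+\frac1a\Big)^{\#J_t}\ \le\ 2^N\operatorname{vol}(X)\,\Theta^n\prod_{t<n}\Big(\frac{1+a}{a^2}\Big)^{\#I_t}.$$

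Since $(1+a)/a^2\le3/4$, the first property bounds this by $2^N\operatorname{vol}(X)\,e^{-hNn}$, for small $\varepsilon_1$ and large $N_0$. The change of variables from $\lambda$ to $x_0$ is bi-Lipschitz on $\Lambda_K$, so (4.1) follows.

The volume bound holds for initial states anywhere in $X$, and preimages of null sets are null. So the weights whose consumption remains within $\delta$ of a given sequence from some date on form a null set. Applied to the countably many periodic sequences with rational entries, this shows that almost no path approaches a periodic sequence. Applied to $b_t=c_t(\lambda)$, it gives the last statement. ∎

## 5 Conclusions

In the isoelastic game with a linear technology and destructive conflict, the size of the group and the curvature of utility govern whether the original state space is enough in the long run. With two players it is enough: every second best with positive weights approaches a first best or the symmetric solution, and both can be found with the stock as the only state.

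In a large group with $\alpha<1/2$ and comparable weights, the symmetric solution is still efficient, but almost no second best approaches it. When $\alpha\le1/3$, almost every change in the initial weights, however small, eventually alters the distribution of consumption by a fixed amount. Identical players then experience permanent and aperiodic changes in their relative consumption, with no shocks and no randomisation.

The results have limits. By lemma 4.2, the growth-adjusted discount factor $\beta(y_{t+1}/y_t)^\alpha$ is small in theorem 4.1, so either the players are impatient or the stock declines quickly. For patient players with a constant stock we have shown cycles, and have not shown chaos. We have also left open the boundary case $\alpha=1/2$, the estimate (4.1) for $1/3<\alpha<1/2$, and the game in which conflict divides the stock without loss.
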